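# Lanczos-Truncated SVD-Preconditioned Gradient Descent: The Exact Convergence Factor for Nonlinear Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many Lanczos steps the SVD-preconditioned gradient descent (SPGD) method needs. Suppose the preconditioner is applied by $k$ Lanczos steps started from the current gradient. We prove that the local convergence factor at a regular zero is exactly the larger of two numbers: the factor of exact SPGD, and the worst-case factor of $k$ conjugate gradient steps. The formula holds for every spectrum and every Stieltjes preconditioner. For Jacobians of condition number $\kappa$, about $\sqrt\kappa$ steps are therefore necessary and sufficient to match the full SVD, although an accurate direction can require order $\kappa$ steps. Within the Adam framework, $O(\sqrt\kappa)$ steps still suffice with fixed momentum, whereas a diagonal scaling close to the identity can raise the requirement to order $\kappa$.

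## 1 Introduction

Large nonlinear least-squares problems are often solved by methods that access the Jacobian $J$ only through matrix–vector products. A preconditioner that is a function of $J^\top J$ must then be applied by an inner iteration. The length of that iteration decides whether preconditioning saves any work.

Chang, Hao and Liu [3] recently introduced SPGD, which multiplies the gradient by $(J^\top J)^{-1/2}$. With an exact SVD, they prove that it takes $O(\kappa)$ iterations per digit near a regular zero, against order $\kappa^2$ for gradient descent. For large networks they replace the SVD by 10 or 20 Lanczos steps. Their local analysis does not cover this version, whose direction is a nonlinear function of the gradient even when the residual is affine.

Classical analyses of inexact methods assume that the inner solver meets a relative tolerance [5, 8]. The accuracy of the Lanczos approximation is itself well understood [1, 7, 14], and Chen and Persson [4] have found its sharp near-optimality constant for Stieltjes functions. However, even 50% accuracy in the SPGD direction can take order $\kappa$ steps (Section 4.1). An argument through accuracy therefore gives $\kappa^2$ products per digit, which is no better than gradient descent. For the full inverse, related outer iterations include restarted conjugate gradients [6, 9] and relaxed steepest descent [10, 13].

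We ask whether SPGD needs an accurate direction at all, and show that it does not. Theorem 1 gives the exact convergence factor of the truncated method. It implies that the preconditioner $(J^\top J)^{-p}$, $0<p<1$, reaches its full rate at $k\sim\kappa^p$. In particular, optimally truncated SPGD costs $\Theta(\kappa^{3/2})$ products per digit in the worst case.

The main tool is a sector inequality for the Lanczos approximation (Lemma 1), which starts from the error representation in [7]. Theorem 5 of [4] implies that Lanczos is optimal in a norm determined by its Ritz values, but that norm changes at every outer step. Our inequality holds in a norm independent of the gradient, so it can be iterated. Turning a sector condition into a rate is the idea of the circle criterion [12, 15]. Our extremal vectors adapt a construction of Greenbaum [9].

Section 2 defines the method and proves the formula. Section 3 treats momentum and diagonal scaling, and Section 4 gives two explicit examples. The lemmas are proved in the appendices.

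## 2 Lanczos-truncated SPGD method

We minimize $f(\theta)=\frac12\|F(\theta)\|^2$, where $F:\mathbb R^N\to\mathbb R^n$ is $C^1$ with Jacobian $J(\theta)$. Arithmetic is exact, unmarked norms are Euclidean, and $\|x\|_A^2=\langle x,Ax\rangle$.

### 2.1 Method derivation

We allow any preconditioner $\varphi(J^\top J)$ given by a Stieltjes function

$$
\varphi(\lambda)=\int_{[0,\infty)}\frac{d\nu(s)}{\lambda+s},
$$

where $\nu\neq0$ is a positive measure with $\int(1+s)^{-1}d\nu<\infty$. This includes $(\lambda+\mu)^{-p}$ for $0<p\le1$ and $\mu\ge0$. Undamped SPGD has $\varphi(\lambda)=\lambda^{-1/2}$ and $d\nu=ds/(\pi\sqrt s)$.

Let $A$ be positive semidefinite and $g\in\operatorname{range}A$. Let $Q$ have orthonormal columns spanning $\mathcal K_k(A,g)=\operatorname{span}\{g,\dots,A^{k-1}g\}$, and put $H=Q^\top AQ$. The Lanczos approximation of $\varphi(A)g$ is

$$
\mathcal L_k(A,g)=Q\varphi(H)Q^\top g=\int u_s\,d\nu(s),\qquad u_s=Q(H+sI)^{-1}Q^\top g,
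$$

with $\mathcal L_k(A,0)=0$. The vector $u_s\in\mathcal K_k$ is the conjugate gradient iterate for $A+sI$. It is characterized by

$$
r_s:=g-(A+sI)u_s\perp\mathcal K_k. \tag{1}
$$

The truncated method is

$$
\theta_{t+1}=\theta_t-\alpha d_t,\qquad d_t=\mathcal L_k\big(J(\theta_t)^\top J(\theta_t),\nabla f(\theta_t)\big). \tag{2}
$$

The approximation is exact whenever $\mathcal K_k$ is $A$-invariant. In particular, $k\ge N$ gives the full SVD method.

### 2.2 Local convergence

**Assumption 1.** $F(\theta^*)=0$, and $J$ has constant positive rank near $\theta^*$.

Write $J_*=J(\theta^*)$, and let $\Lambda$ be the set of nonzero eigenvalues of $J_*^\top J_*$. Its extremes are $\lambda_{\min}=\sigma_{\min}^2$ and $\lambda_{\max}=\sigma_{\max}^2$, and $\kappa=\sigma_{\max}/\sigma_{\min}$.

The *local convergence factor* $R_k$ is the infimum of all $\rho>0$ for which there are a constant $C$ and a neighborhood $U$ of $\theta^*$ such that

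$$
\|F(\theta_t)\|\le C\rho^t\|F(\theta_0)\|\qquad(t\ge0,\ \theta_0\in U).
$$

We compare it with

$$
\rho_\infty=\max_{\lambda\in\Lambda}|1-\alpha\lambda\varphi(\lambda)|,\qquad
c_k=\min_{\deg P\le k,\ P(0)=1}\ \max_{\lambda\in\Lambda}|P(\lambda)|.
$$

Let $T_k$ be the Chebyshev polynomial, so that $T_k(1+x)\ge1+k^2x$ for $x\ge0$. If $\kappa=1$, then $c_k=0$. Otherwise the classical bound

$$
c_k\le T_k\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)^{-1}=\operatorname{sech}\big(2k\operatorname{artanh}\kappa^{-1}\big) \tag{3}
$$

holds, with equality when $\Lambda$ consists of the points

$$
\lambda_j=\lambda_{\min}+(\lambda_{\max}-\lambda_{\min})\sin^2\frac{j\pi}{2k},\qquad 0\le j\le k. \tag{4}
$$

**Theorem 1 (Exact local convergence factor).** *Suppose Assumption 1 holds, $k\ge1$, and $0<\alpha\lambda_{\max}\varphi(\lambda_{\max})<2$. Then*

$$
R_k=\rho_k:=\max\{\rho_\infty,c_k\}<1.
$$

*If $F$ is affine, every trajectory satisfies*

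$$
\|F(\theta_t)\|\le\kappa\sqrt{\mathrm e(4t+1)}\;\rho_k^{\,t}\,\|F(\theta_0)\|, \tag{5}
$$

*and some trajectory with $F(\theta_0)\ne0$ satisfies $\|F(\theta_t)\|=\rho_k^{\,t}\|F(\theta_0)\|$ for all $t$.*

*Proof.* Since $\lambda\varphi(\lambda)$ is positive and nondecreasing, $\rho_\infty<1$. Also $c_k<1$ by (3). By Lemma 3 it suffices to treat affine $F$.

Let $A$ be the restriction of $J_*^\top J_*$ to its range. The gradients satisfy

$$
g_{t+1}=g_t-\alpha A\mathcal L_k(A,g_t),\qquad \|F(\theta_t)\|=\|g_t\|_{A^{-1}}.
$$

A subscript $j$ denotes a coordinate in an orthonormal eigenbasis of $A$.

**A fixed comparison polynomial.** Fix $\rho>\rho_k$. For $\lambda\in\Lambda$, the interval $\{y:|1-\alpha\lambda y|<\rho\}$ contains $\varphi(\lambda)$. Since $\rho>c_k$, some polynomial of degree less than $k$ passes through all these intervals. By Lemma 2, we may choose such a polynomial $q$ that also interpolates $\varphi$ at $k$ positive points. Put

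$$
a_j=1-\alpha\lambda_j\varphi(\lambda_j),\qquad b_j=1-\alpha\lambda_jq(\lambda_j).
$$

Then $|a_j|\le\rho_\infty$ and $|b_j|<\rho$. Lemma 1 supplies a Stieltjes function $G$, independent of $g$, such that every step $g\mapsto g^+$ satisfies

$$
\sum_j\frac{(g_j^+-a_jg_j)(g_j^+-b_jg_j)}{\lambda_j^2G(\lambda_j)}\le0. \tag{6}
$$

**A contracting norm.** For real numbers,

$$
\begin{aligned}
4\rho^2(y-ax)(y-bx)={}&2(\rho^2-ab)(y^2-\rho^2x^2)\\
&+(\rho-a)(\rho-b)(y+\rho x)^2+(\rho+a)(\rho+b)(y-\rho x)^2.
\end{aligned}
$$

Apply this identity to each term of (6). The last two summands are nonnegative, so

$$
V(g^+)\le\rho^2V(g),\qquad V(g)=\sum_j\frac{\rho^2-a_jb_j}{\lambda_jG(\lambda_j)}\cdot\frac{g_j^2}{\lambda_j}.
$$

Since $G$ decreases and $\lambda G$ is nondecreasing, $\lambda G$ varies by a factor of at most $\kappa^2$ on $\Lambda$. Also $|a_jb_j|\le\rho\rho_\infty$. Hence

$$
\|F(\theta_t)\|\le\kappa\sqrt{\frac{\rho+\rho_\infty}{\rho-\rho_\infty}}\;\rho^t\|F(\theta_0)\|.
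$$

For $t\ge1$, take $\rho=\rho_k(1+\frac1{2t})$, or let $\rho\downarrow0$ if $\rho_k=0$. This proves (5).

**Sharpness.** If $\rho_\infty\ge c_k$, take $g_0$ to be an eigenvector at which $\rho_\infty$ is attained.

Suppose $c_k>\rho_\infty$. Then $|\Lambda|>k$. Let $P(\lambda)=1-\alpha\lambda q(\lambda)$ attain $c_k$. By the alternation theorem, $P$ takes the values $\pm c_k$ alternately at points $\lambda_0<\dots<\lambda_k$ of $\Lambda$. At these points $|1-\alpha\lambda\varphi|<c_k$, so $q-\varphi$ alternates in sign. Thus $q$ interpolates $\varphi$ at points $\xi_i\in(\lambda_{i-1},\lambda_i)$. Set

$$
\omega(\lambda)=\prod_{i=1}^k(\xi_i-\lambda),\qquad \ell_j=\prod_{i\ne j}(\lambda_i-\lambda_j)^{-1}.
$$

Both $\omega(\lambda_j)$ and $\ell_j$ have sign $(-1)^j$. Choose $g$ in the span of $k+1$ corresponding eigenvectors, with $g_j^2$ proportional to $\ell_j/\omega(\lambda_j)$.

For a polynomial $w$ of degree less than $k$, the inner product $\langle\omega(A)g,w(A)g\rangle$ is proportional to $\sum_j\ell_jw(\lambda_j)$. Up to sign this is a divided difference of order $k$, so it vanishes. Lemma 1 now gives $\mathcal L_k(A,g)=q(A)g$, and hence $g_j^+=\pm c_kg_j$. The squared coordinates keep their proportions, so the same holds at every later step. ∎

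**Corollary 1 (Number of Lanczos steps).** *Suppose Assumption 1 holds.*

*(i) Let $\varphi(\lambda)=(\lambda+\mu)^{-1/2}$ with $\mu\ge0$, and put $\chi=\varphi(\lambda_{\min})/\varphi(\lambda_{\max})\le\kappa$. If $0<\alpha\lambda_{\max}\varphi(\lambda_{\max})\le1$ and $2k^2\ge\chi+1$, then $R_k=\rho_\infty$.*

*(ii) Let $\varphi(\lambda)=\lambda^{-p}$ with $0<p<1$, and use the optimal step $\alpha=2/(\lambda_{\min}^{1-p}+\lambda_{\max}^{1-p})$. The largest value of $R_k$ over problems of condition number $\kappa>1$ is*

$$
\overline R_k=\operatorname{sech}\Big(2\min\big\{\operatorname{artanh}\kappa^{p-1},\ k\operatorname{artanh}\kappa^{-1}\big\}\Big).
$$

*It equals the full SVD factor if and only if*

$$
k\ge k_*:=\frac{\operatorname{artanh}\kappa^{p-1}}{\operatorname{artanh}\kappa^{-1}}.
$$

*As $\kappa\to\infty$, we have $k_*\sim\kappa^p$ and $\min_k k/\ln(1/\overline R_k)\sim\frac12\kappa^{2-p}$.*

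*Proof.* (i) By (3) and $\chi\le\kappa$,

$$
c_k\le\frac{\kappa^2-1}{\kappa^2-1+2k^2}\le\frac{\kappa^2-1}{\kappa^2+\chi}\le1-\frac\chi{\kappa^2}\le\rho_\infty .
$$

(ii) Here $\rho_\infty=\operatorname{sech}(2\operatorname{artanh}\kappa^{p-1})$, and the formula follows from Theorem 1 and (3)–(4). Since $\ln\cosh$ is strictly convex and vanishes at zero, the cost $k/\ln(1/\overline R_k)$ decreases up to $k_*$. Beyond $k_*$ it increases linearly. Finally, $\ln(1/\rho_\infty)\sim2\kappa^{2p-2}$. ∎

**Remark 1.** For undamped SPGD with $\alpha=1/\sigma_{\max}$, Theorem 2 of [3] gives the factor $1-1/(2\kappa)$ using a full SVD. Corollary 1 gives the exact factor $1-1/\kappa$ using $\lceil\sqrt{(\kappa+1)/2}\,\rceil$ Lanczos steps. With damping $\mu>0$, we have $\chi\le(1+\sigma_{\max}^2/\mu)^{1/2}$, so a sufficient $k$ can be chosen without knowing $\sigma_{\min}$.

**Remark 2.** For $\varphi(\lambda)=1/\lambda$, iteration (2) is truncated Gauss–Newton with step size $\alpha$, and $R_k=\max\{|1-\alpha|,c_k\}$. The usual one-step estimate bounds $1-R_k^2$ below by the product of $\alpha(2-\alpha)$ and $1-c_k^2$. The true value is their minimum.

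## 3 Adam framework with the truncated method

### 3.1 Local form of the algorithm

The AMSGrad variant in [3] averages the directions and rescales them using a running coordinatewise maximum of second moments. If $d_t\to0$, the second moments tend to zero, so their running maximum is eventually constant. From then on, with Lanczos directions, the iteration is

$$
m_{t+1}=\beta m_t+(1-\beta)d_t,\qquad \theta_{t+1}=\theta_t-\alpha Mm_{t+1}, \tag{7}
$$

where $M$ is a fixed positive diagonal matrix.

Throughout this section, $\varphi(\lambda)=\lambda^{-1/2}$. When $\beta>0$, we define $R_k$ using $\|F(\theta_t)\|+\|m_t\|$ and initial states near $(\theta^*,0)$.

### 3.2 Convergence with momentum

**Theorem 2.** *Suppose Assumption 1 holds, $M=I$, $0<\beta<1$, $0<\alpha\sigma_{\max}\le1$, and $\alpha\sigma_{\min}\le(1-\beta)/8$. Let $\rho_0$ be the larger root of*

$$
z^2-\big(1+\beta-\alpha(1-\beta)\sigma_{\min}\big)z+\beta .
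$$

*Then $R_k=\rho_0$ for every $k\ge2\sqrt{\kappa/(1-\beta)}$. In particular, these $k$ give the same factor as the full SVD.*

*Proof.* By Lemma 3, we may take $F$ affine. Put

$$
\eta=\alpha(1-\beta),\qquad a(\lambda)=\eta\sqrt\lambda,\qquad a_*=\eta\sigma_{\min},\qquad D=\tfrac12(1-\beta)^2.
$$

Then $a_*\le D/4$, so $(1+\beta-a_*)^2-4\beta\ge(1-\beta)^2-4a_*\ge D$. Thus $\sqrt\beta<\rho_0<1$. Starting along an eigenvector for $\lambda_{\min}$ shows that $R_k\ge\rho_0$.

Fix $\rho\in(\rho_0,1)$, and set $u=\rho+\beta/\rho$ and $v=\rho-\beta/\rho$. Then $1+\beta-a_*<u<2$ and $v^2=u^2-4\beta>D$. Hence $2v^2/u>D$.

**Choosing the comparison polynomial.** Let $\tau=\eta\sigma_{\max}/D$. The hypotheses give $\tau\le\kappa/4$ and $k^2\ge2\tau\kappa$. Therefore

$$
k\ge\tau,\qquad c_k\le(1+4\tau/\kappa)^{-1}\le1-2\tau/\kappa.
$$

Let $P$ attain $c_k$, take $S$ from Lemma 4, and define

$$
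b(\lambda)=\eta\sigma_{\max}S(\lambda/\lambda_{\max})+\tfrac D2\big(1-P(\lambda)\big).
$$

On $\Lambda$, the first term lies in $[\max\{0,a-D\},a]$ and the second in $[a_*,D]$. Since $a\le1-\beta$ and $D<u$, it follows that

$$
|1+\beta-b|<u,\qquad |b-a|<2v^2/u\qquad\text{on }\Lambda. \tag{8}
$$

These conditions also hold with $a$ in place of $b$. As $b(0)=0$, Lemma 2 lets us replace $b$ by $\eta\lambda q(\lambda)$, still satisfying (8), where $q$ has degree less than $k$ and interpolates $\varphi$ at $k$ positive points.

**Applying the sector inequality.** With $a_j=a(\lambda_j)$ and $b_j=b(\lambda_j)$, put

$$
\gamma_j=1+\beta-\frac{a_j+b_j}2,\qquad h_j=\frac{|a_j-b_j|}2,\qquad e_{t,j}=\eta\lambda_jd_{t,j}-\frac{a_j+b_j}2g_{t,j}.
$$

Set $g_{-1}=g_0+\alpha J_*^\top J_*m_0$ and $W_j=1/(\lambda_j^2G(\lambda_j))$. Then (7) and Lemma 1 give

$$
g_{t+1,j}=\gamma_jg_{t,j}-\beta g_{t-1,j}-e_{t,j},\qquad
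\sum_jW_je_{t,j}^2\le\sum_jW_jh_j^2g_{t,j}^2. \tag{9}
$$

**Bounding the gain.** The map $z\mapsto z+\beta/z$ sends the circle $|z|=\rho$ to the ellipse with semiaxes $u$ and $v$. The identity

$$
\big|u\cos\phi+\mathrm iv\sin\phi-(u-v^2/u)\big|^2=(u^2-v^2)(1-\cos\phi)^2+v^4/u^2
$$

shows that the ellipse encloses the discs of radius $v^2/u$ centered at $\pm(u-v^2/u)$. It therefore encloses their convex hull. By (8), the distance $\Delta_j$ from $\gamma_j$ to the ellipse satisfies

$$
\Delta_j\ge\min\{u-|\gamma_j|,\ v^2/u\}>h_j .
$$

Also, since $|\gamma_j|<u$, both roots of $z^2-\gamma_jz+\beta$ have modulus less than $\rho$.

Write $\|x\|_T^2=\sum_{t=0}^T\rho^{-2t}x_t^2$ and $Z=\|g_0\|+\|m_0\|$. Causality and Parseval's identity give

$$
\|g_{\cdot,j}\|_T\le CZ+\Delta_j^{-1}\|e_{\cdot,j}\|_T,
$$

with $C$ independent of $T$. By (9), the quantity $E_T=(\sum_jW_j\|e_{\cdot,j}\|_T^2)^{1/2}$ satisfies

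$$
E_T\le C'Z+\max_j(h_j/\Delta_j)\,E_T.
$$

Thus $E_T=O(Z)$ uniformly in $T$, and $\|g_t\|=O(\rho^tZ)$.

The component of $m_t$ in the range of $J_*^\top$ is $(\alpha A)^{-1}(g_{t-1}-g_t)$. The remaining component decays like $\beta^t$, and $\beta<\rho$. Hence $R_k\le\rho$. ∎

### 3.3 Convergence with diagonal scaling

For $k\le\sqrt\kappa$ and $\alpha\asymp1/\sigma_{\max}$, Theorem 1 gives a worst-case gap $1-R_k$ of order $k^2/\kappa^2$. Diagonal scaling reduces this to $k/\kappa^2$, up to a logarithm.

**Theorem 3.** *Let $\beta=0$ and $0<\alpha\sigma_{\max}\le2/3$.*

*(i) If Assumption 1 holds, $\|M-I\|\le\frac12$, and $k\ge\ln(4\kappa)$, then*

$$
1-R_k\ge\frac{\alpha\sigma_{\min}}{16}\min\Big\{1,\frac{k}{\kappa\ln(4\kappa)}\Big\}.
$$

*(ii) Let $0<\varepsilon\le\frac12$, $k\ge1$ and $0<\sigma_{\min}<\sigma_{\max}$. There are a linear $F$ on $\mathbb R^{k+1}$ with these extreme singular values and a diagonal $M$ with $\|M-I\|\le\varepsilon$ such that*

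$$
1-R_k\le\frac{2408}{\varepsilon}\,\alpha\sigma_{\min}\frac k\kappa .
$$

*Consequently, matching the full SVD for all such problems and scalings requires $k=\Omega(\varepsilon\kappa)$.*

*Proof.* **Part (i).** By Lemma 3, take $F$ affine. Let $x=A^{-1}g$ and $d=\mathcal L_k(A,g)$. After compressing $M$ to the range of $J_*^\top$, the update is $x^+=x-\alpha Md$.

Define $q_s$ by (11) below, with $\omega(\lambda)=\det(H-\lambda I)$. Then $q_s(H)=(H+sI)^{-1}$, so $u_s=q_s(A)g$. Moreover $q_s(0)>0$. Since $u_s-q_s(0)g\in A\mathcal K_k$ and $x-u_0=A^{-1}r_0$, condition (1) gives

$$
\langle u_s,x-u_0\rangle=q_s(0)\|r_0\|_{A^{-1}}^2\ge0.
$$

Hence $\langle u_s,x\rangle\ge\langle u_s,u_0\rangle\ge0$. Integrating,

$$
\langle d,x\rangle\ge g^\top QH^{-3/2}Q^\top g\ge\|d\|^2/\sigma_{\max}. \tag{10}
$$

Put $B_s=\langle x,A(A+sI)^{-1}x\rangle$. The Chebyshev bound for conjugate gradients and Cauchy–Schwarz give

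$$
|\langle u_s,x\rangle-B_s|\le\frac{\|g\|_{(A+sI)^{-1}}\|x\|_{(A+sI)^{-1}}}{T_k(1+2s/\lambda_{\max})}\le\frac{\kappa B_s}{T_k(1+2s/\lambda_{\max})}.
$$

Let $s_0=\lambda_{\max}\ln^2(4\kappa)/k^2\le\lambda_{\max}$. For $0\le y\le1$ we have $T_k(1+2y^2)=\cosh(2k\operatorname{arsinh}y)\ge\frac12\mathrm e^{ky}$. So the denominator above is at least $2\kappa$ for $s\ge s_0$, and

$$
\langle d,x\rangle\ge\frac{\|x\|^2}{2\pi}\int_{s_0}^\infty\frac{\lambda_{\min}\,ds}{(\lambda_{\min}+s)\sqrt s}
=\frac{\sigma_{\min}}\pi\arctan\Big(\frac k{\kappa\ln(4\kappa)}\Big)\|x\|^2.
$$

By (10) and the step-size restriction,

$$
\|x^+\|_{M^{-1}}^2=\|x\|_{M^{-1}}^2-2\alpha\langle d,x\rangle+\alpha^2\|d\|_M^2\le\|x\|_{M^{-1}}^2-\alpha\langle d,x\rangle.
$$

The claim follows from $\|x\|^2\ge\frac12\|x\|_{M^{-1}}^2$ and $\arctan y\ge\frac\pi4\min\{1,y\}$.

**Part (ii).** Let $\delta=\varepsilon/301$. If $k>\delta\kappa$, take $M=I$ and start along an eigenvector for $\lambda_{\min}$.

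Otherwise take $A,x,d$ from Lemma 5, and let $\hat x,\hat d$ be the normalized vectors. As in [11], choose a symmetric orthogonal matrix $O$ with $\|\hat x-\hat d\|\,O\hat d=\hat x-\hat d$. Put $M=I+\|\hat x-\hat d\|\,O$. Then $\|M-I\|\le\varepsilon$ and

$$
Md=\gamma x,\qquad \gamma=\frac{\|d\|}{\|x\|}\le\frac{8\sigma_{\min}k}{\delta\kappa}.
$$

For $F(\theta)=A^{1/2}\theta$ and $\theta_0=x$, homogeneity of $\mathcal L_k$ gives $\theta_t=(1-\alpha\gamma)^tx$. An orthogonal change of variables makes $M$ diagonal. ∎

**Remark 3.** The loss is avoided by scaling before the Lanczos process, that is, by using the direction $M^{1/2}\mathcal L_k(M^{1/2}J^\top JM^{1/2},M^{1/2}\nabla f)$. This is iteration (2) for the residual $\vartheta\mapsto F(M^{1/2}\vartheta)$, so Theorem 1 applies.

## 4 Examples

### 4.1 Full rate with an inaccurate direction

Let $\varphi(\lambda)=\lambda^{-1/2}$ and let $A$ have the eigenvalues (4). Put $w_0=w_k=\frac12$ and $w_j=1$ otherwise, and take $g_j^2=w_j/k$. These are the Gauss–Lobatto weights of the arcsine law, and that rule is exact through degree $2k-1$. The eigenvalues of $H$ are therefore the Gauss nodes

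$$
\xi_i=\lambda_{\min}+(\lambda_{\max}-\lambda_{\min})\sin^2\frac{(2i-1)\pi}{4k},
$$

each with weight $1/k$. Since $\sum_i\csc^2\frac{(2i-1)\pi}{4k}=2k^2$, the direction $d=\mathcal L_k(A,g)$ satisfies $\|d\|^2\le2k/(\lambda_{\max}-\lambda_{\min})$. On the other hand, $\|A^{-1/2}g\|^2\ge1/(2k\lambda_{\min})$. Thus

$$
\frac{\|d-A^{-1/2}g\|}{\|A^{-1/2}g\|}\ge1-\frac{2k}{\sqrt{\kappa^2-1}}.
$$

For $\kappa=10^4$ and $k=71$, the relative error exceeds 98%. Nevertheless, with $\alpha=1/\sigma_{\max}$, Corollary 1 gives exactly the convergence factor of the full SVD.

### 4.2 Exponents above one

The formula in Theorem 1 fails for $\varphi(\lambda)=\lambda^{-p}$ whenever $1<p<2$. Take $k=1$ and $A=\operatorname{diag}(\epsilon,1)$. With $y=|g_2/g_1|$, one step is

$$
g^+=(I-hA)g,\qquad h=\alpha\varrho(y)^{-p},\qquad \varrho(y)=\frac{\epsilon+y^2}{1+y^2}.
$$

For $0<u<1$, the steps $h_1=\frac{1-u}{1-\epsilon u}$ and $h_2=\frac{1+u}{u+\epsilon}$ multiply $y$ by $u$ and $1/u$, respectively. So $y$ has period two if $\alpha=h_1\varrho(y)^p=h_2\varrho(uy)^p$.

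Take $y=\epsilon^{1/4}$ and divide the last equation by $y^{2p}$. As $\epsilon\to0$, it tends locally uniformly to $1-u=(1+u)u^{2p-1}$. This equation has a unique root $u_p\in(\sqrt2-1,1)$, where the difference of its sides changes sign. Hence the periodic orbit exists for small $\epsilon$, with $u\to u_p$.

Two steps along the orbit multiply the residual norm by

$$
(1-\epsilon h_1)(1-\epsilon h_2)=1-(2+u_p^{-1}-u_p)\epsilon+o(\epsilon).
$$

Since $u_p^{-1}-u_p<2$, this exceeds $c_1^2=1-4\epsilon+O(\epsilon^2)$. Also $\alpha\asymp\epsilon^{p/2}$ and $\alpha\epsilon^{1-p}\to0$, so $\rho_\infty=1-\alpha<c_1$. Therefore $R_1>\max\{\rho_\infty,c_1\}$.

## 5 Conclusions

Lanczos truncation leaves the local factor of SPGD unchanged exactly when $k$ conjugate gradient steps contract at least as much, in the worst case, as one exact SPGD step. This places the worst-case cost of the method at order $\kappa^{3/2}$ products per digit. For affine problems, that lies between the $\kappa^2$ of gradient descent and the $\kappa$ of unrestarted conjugate gradients. Fixed momentum preserves the saving, while a diagonal scaling applied after the Lanczos process can remove it.

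The results concern worst-case initial states, full gradients and zero residuals. The scaling in Theorem 3(ii) is constructed, and we have not shown that it arises from an AMSGrad run with zero initial second moment. Random initial points, mini-batches and nonzero residuals are not treated here.

## Appendix A. Lemmas for Section 2

**Lemma 1 (Sector inequality).** *Let $q$ be the polynomial of degree less than $k$ that interpolates $\varphi$ at distinct points $\xi_1,\dots,\xi_k>0$. Put*

$$
\omega(\lambda)=\prod_{i=1}^k(\xi_i-\lambda),\qquad G(\lambda)=\int\frac{d\nu(s)}{\omega(-s)(\lambda+s)}.
$$

*For every positive definite $A$ and every $g$, the vector $d=\mathcal L_k(A,g)$ satisfies*

$$
\big\langle d-\varphi(A)g,\ G(A)^{-1}\big(d-q(A)g\big)\big\rangle\le0.
$$

*If $\omega(A)g\perp\mathcal K_k(A,g)$, then $d=q(A)g$.*

*Proof.* For each $s\ge0$,

$$
q_s(\lambda)=\frac{1-\omega(\lambda)/\omega(-s)}{\lambda+s} \tag{11}
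$$

is a polynomial of degree less than $k$. So is $\int q_s\,d\nu=\varphi-\omega G$. This agrees with $\varphi$ at the $\xi_i$, so it equals $q$. Next,

$$
\frac{\omega(A)g}{\omega(-s)}-r_s=(A+sI)v_s,\qquad v_s:=u_s-q_s(A)g\in\mathcal K_k. \tag{12}
$$

If $\omega(A)g\perp\mathcal K_k$, pairing (12) with $v_s$ gives $v_s=0$. Integration proves the second assertion.

In general, pair (12) with $(A+sI)^{-1}r_s$. The right side vanishes by (1), leaving

$$
\langle(A+sI)^{-1}r_s,\omega(A)g\rangle=\omega(-s)\langle r_s,(A+sI)^{-1}r_s\rangle.
$$

Let $e=\varphi(A)g-d=\int(A+sI)^{-1}r_s\,d\nu$. Integrating, and applying Cauchy–Schwarz in each eigencoordinate, we obtain

$$
\langle e,\omega(A)g\rangle=\sum_j\int\frac{\omega(-s)\,r_{s,j}^2}{\lambda_j+s}\,d\nu(s)\ge\sum_j\frac{e_j^2}{G(\lambda_j)}.
$$

Since $d-q(A)g=G(A)\omega(A)g-e$, this is the stated inequality. ∎

**Lemma 2.** *Let $\Lambda\subset(0,\infty)$ be finite. For each $\lambda\in\Lambda$, let $I_\lambda$ be a bounded open interval containing $\varphi(\lambda)$. Suppose a polynomial of degree less than $k$ takes a value in $I_\lambda$ at each $\lambda$. Then some polynomial with these properties also interpolates $\varphi$ at $k$ distinct positive points.*

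*Proof.* If $|\Lambda|\le k$, interpolate on a $k$-point set containing $\Lambda$. Otherwise write $I_\lambda=(\varphi(\lambda)-l_\lambda,\varphi(\lambda)+u_\lambda)$. Among polynomials of degree less than $k$, minimize the continuous coercive function

$$
\mathcal N(q)=\max_{\lambda\in\Lambda}\max\Big\{\frac{q(\lambda)-\varphi(\lambda)}{u_\lambda},\frac{\varphi(\lambda)-q(\lambda)}{l_\lambda}\Big\}.
$$

A minimizer has $\mathcal N(q)<1$. If $\mathcal N(q)=0$, we are done. Otherwise $q-\varphi$ is nonzero at the points attaining the maximum. If it had fewer than $k$ sign changes along those points, a polynomial of degree less than $k$ would have the same strict signs there. Subtracting a small multiple of it would decrease $\mathcal N$. Thus there are at least $k$ sign changes, and hence $k$ zeros. ∎

**Lemma 3 (Linearization).** *Under Assumption 1, consider iteration (2) or (7). If its convergence factor for the affine residual $J_*(\theta-\theta^*)$ is $R<1$, then its local convergence factor for $F$ is also $R$.*

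*Proof.* **Continuity of $\mathcal L_k$.** Let $(A_i,g_i)\to(A,g)$ with all matrices positive definite, and let $\Pi_i$ be the orthogonal projector onto $\mathcal K_k(A_i,g_i)$. Every subsequence has a further subsequence with $\Pi_i\to\Pi$. Here $\Pi$ is a projector of rank at most $k$ whose range contains $\mathcal K_k(A,g)$. Along this subsequence,

$$
\mathcal L_k(A_i,g_i)=\varphi(\Pi_iA_i\Pi_i+I-\Pi_i)g_i\longrightarrow\varphi(\Pi A\Pi+I-\Pi)g.
$$

If $\mathcal K_k(A,g)$ has dimension $k$, it is the range of $\Pi$. Otherwise it is $A$-invariant, and $\Pi A\Pi+I-\Pi$ agrees with $A$ on it. In both cases the limit is $\mathcal L_k(A,g)$.

**Finitely many steps.** Put $y=J_*^\top F(\theta)$ and $z=(y,m)$, omitting $m$ if $\beta=0$. All estimates are as $(\theta,m)\to(\theta^*,0)$.

By the constant rank theorem, $F$ maps a neighborhood of $\theta^*$ into a $C^1$ manifold whose tangent space at $0$ is $\operatorname{range}J_*$. Hence $\|y\|\asymp\|F(\theta)\|$ and $\nabla f(\theta)=y+o(\|y\|)$.

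Adding the projector onto $\ker J$ to $J^\top J$ does not change the Lanczos direction. By constant rank, it gives a continuous positive definite matrix function. Continuity and homogeneity of $\mathcal L_k$ therefore yield

$$
d=\mathcal L_k(J_*^\top J_*,y)+o(\|y\|).
$$

Since $F$ is $C^1$, it follows that $z^+=\Phi(z)+o(\|z\|)$, where $\Phi$ is the update for the affine residual. The map $\Phi$ is continuous and homogeneous. By induction, for every fixed $T$,

$$
z_T=\Phi^T(z_0)+o(\|z_0\|),\qquad \|\theta_T-\theta_0\|=O(\|z_0\|). \tag{13}
$$

**Upper bound.** Given $R<\rho<1$, choose $T$ with $\|\Phi^T(z)\|\le\frac12\rho^T\|z\|$ for all $z$. By (13), on some neighborhood we have $\|z_T\|\le\rho^T\|z_0\|$, and $\|z_t\|+\|\theta_t-\theta_0\|\le C\|z_0\|$ for $t\le T$. The displacements over successive blocks of $T$ steps sum to at most $C\|z_0\|/(1-\rho^T)$. A trajectory starting close enough thus remains in this neighborhood and satisfies $\|z_t\|\le C'\rho^t\|z_0\|$.

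**Lower bound.** Suppose $\|z_t\|\le C\rho^t\|z_0\|$ holds locally for $F$. Given $z=(y,m)$ with $y\in\operatorname{range}J_*^\top$, start at $\theta_0=\theta^*+\epsilon(J_*^\top J_*)^\dagger y$ and $m_0=\epsilon m$. Letting $\epsilon\to0$ in (13) gives $\|\Phi^t(z)\|\le C\rho^t\|z\|$ for each $t$. Hence $\rho\ge R$. ∎

## Appendix B. Auxiliary lemmas for Section 3

**Lemma 4.** *There is a polynomial $S$ of degree at most $k$ with $\max\{0,\sqrt y-1/k\}\le S(y)\le\sqrt y$ on $[0,1]$.*

*Proof.* Use (11) with $\omega(y)=1+T_k(1-2y)$, and set $S(y)=\frac y\pi\int_0^\infty q_s(y)s^{-1/2}ds$. On $[0,1]$ we have $0\le\omega(y)/\omega(-s)\le(1+k^2s)^{-1}$. Thus $0\le S(y)\le\sqrt y$, and

$$
\sqrt y-S(y)\le\frac1\pi\int_0^\infty\frac{ds}{(1+k^2s)\sqrt s}=\frac1k.\qquad∎
$$

**Lemma 5.** *Let $\varphi(\lambda)=\lambda^{-1/2}$, $0<\delta\le\frac14$ and $k\le\delta\kappa$. Let $A$ be diagonal with entries (4). There is $x\ne0$ such that $d=\mathcal L_k(A,Ax)$ satisfies*

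$$
\Big\|\frac d{\|d\|}-\frac x{\|x\|}\Big\|\le301\delta,\qquad \frac{\|d\|}{\|x\|}\le\frac{8\sigma_{\min}k}{\delta\kappa}.
$$

*Proof.* By scaling, assume $\lambda_{\max}=k^2$. Then $\lambda_0\le\delta^2$, $\lambda_j\ge j^2$ and $\lambda_1\le3$.

Take $w_j$ as in Section 4.1. For the nodes (4), the weights $\ell_j=\prod_{i\ne j}(\lambda_i-\lambda_j)^{-1}$ satisfy $\ell_j/(2\ell_0)=(-1)^jw_j$; see [2]. Define vectors $g$ and $v$ by

$$
g_0=\frac1{2\delta},\quad v_0=\delta,\qquad g_j=w_j,\quad v_j=(-1)^j\quad(j\ge1),
$$

and put $x=A^{-1}g$.

Since $v_jg_j$ is proportional to $\ell_j$, we have $\mathcal K_k(A,g)=v^\perp$. Hence $r_s=\tau_sv$ for a scalar $\tau_s$. The condition $u_s\perp v$, together with $\sum_j\ell_j/(\lambda_j+s)=\prod_j(\lambda_j+s)^{-1}$, gives

$$
\tau_s=\frac{\prod_{j\ge1}(1-y_j)}{2\big(\delta^2+\sum_{j\ge1}y_j\big)},\qquad y_j=\frac{\lambda_0+s}{\lambda_j+s}.
$$

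Keeping only $j=1$ shows that $0<\tau_s\le3/(2(\delta^2+s))$. If $s\le\delta^2$, then $\sum_{j\ge1}y_j\le4\delta^2\le\frac14$, so $\tau_s\ge3/(40\delta^2)$.

Integrating $u_s=(A+sI)^{-1}(g-\tau_sv)$ gives, for $j\ge1$,

$$
d_j=\frac{w_j}{\sqrt{\lambda_j}}-(-1)^j\Gamma_j,\qquad \Gamma_j=\frac1\pi\int_0^\infty\frac{\tau_s\,ds}{(\lambda_j+s)\sqrt s}.
$$

The bounds on $\tau_s$ imply $0<\Gamma_j\le3/(2\delta j^2)$ and $\Gamma_1\ge1/(100\delta)$. Thus $|d_j|\le2/(\delta j)$ and $(\sum_{j\ge1}d_j^2)^{1/2}\le3/\delta$.

Since $d\perp v$,

$$
\delta d_0=\sum_{j\ge1}(-1)^{j+1}\frac{w_j}{\sqrt{\lambda_j}}+\sum_{j\ge1}\Gamma_j.
$$

The alternating sum lies in $[0,1]$, so $1/(100\delta^2)\le d_0\le3/\delta^2$. Hence $d$ makes an angle of at most $300\delta$ with the zeroth coordinate vector, and $\|d\|\le4/\delta^2$.

Finally, $x_0=1/(2\delta\lambda_0)\ge1/(2\delta^3)$ and $(\sum_{j\ge1}x_j^2)^{1/2}\le2$. So $x$ makes an angle of at most $4\delta^3\le\delta$ with the same vector. This proves the first inequality. The second follows from $\|d\|/\|x\|\le8\lambda_0/\delta$ and $\lambda_0=\sigma_{\min}k/\kappa$. ∎
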